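# Distributionally-Robust Policy Learning without Realizability: Minimax Regret and Fourth-Order Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing a policy's worst-case advantage over an $f$-divergence ball of covariate distributions. Robustness changes the best policy only when the class excludes the Bayes rule. We determine the minimax regret in this setting, up to a logarithmic factor, for KL, $\chi^2$ and CVaR ambiguity sets with an interior dual optimum.

Suppose the class has VC dimension $d$, and the outcome and propensity estimates are black boxes with errors $\epsilon$ and $\epsilon_e$. For a KL ball, margin exponent $\alpha$ and a slowly converging outcome estimate, the minimax regret is
$$(d/n)^{\frac{2+\alpha}{4+\alpha}}+(\epsilon\epsilon_e)^{1+\frac{\alpha}{2}}+\epsilon^{4+\frac{3\alpha}{2}}.$$
So fast rates do not need realizability. Double robustness fails, but only at fourth order. In a randomized trial, an $n^{-1/8}$ outcome estimate suffices for root-$n$ regret, whereas root-$n$ evaluation of a single policy needs $n^{-1/4}$. A lottery over the class attains the rate.

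Under a hard margin $h$ there is a critical radius of order $h^4$. Below it, a trial gives regret $\widetilde O(d/n)$ with no outcome model. Above it, no learner without such a model is uniformly consistent.

## 1 Introduction

Treatment rules are often estimated in one population and used in another. Empirical welfare maximization (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) controls regret only in the first. Mandal (2026) therefore proposed maximizing the worst-case *advantage* of a policy over a ball of covariate distributions. That paper seeks two guarantees familiar from the non-robust theory: double robustness, and fast rates under a margin condition. It also asks about CVaR sets, a possible critical radius, and unmeasured confounding.

The fast rate in that work assumes *realizability*, meaning that the class contains the Bayes rule. But the Bayes rule is optimal under every covariate distribution, so the robust and ordinary problems then have the same solution.

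Without realizability there are two obstacles. First, a margin condition no longer gives fast rates in ordinary learning (Ben-David and Urner, 2014). Second, the robust advantage is nonlinear in the conditional treatment effect. It depends on fine variation in that effect, which averages of doubly robust scores cannot detect.

**Our Contributions.** We determine what both obstacles cost.

- We prove matching upper and lower bounds on regret in terms of the sample size, VC dimension, radius, nuisance errors and an arbitrary margin profile (Theorem 1). The upper bound is attained by exponential weights with shifted scores.
- With no margin condition, a KL ball of radius $\rho$ adds a term of order exactly $\rho^{3/2}\epsilon^4$ to the usual doubly robust regret. For $\chi^2$ and CVaR there is no such term.
- KL and $\chi^2$ balls admit the fast rate $n^{-(2+\alpha)/(4+\alpha)}$ without realizability. CVaR has the same rate as non-robust learning (Corollary 1). Under a hard margin and with no outcome model, we find the window of KL radii in which learning is possible (Corollary 2).
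- A lottery over the class attains the KL fast rate at every fixed radius (Theorem 2). In contrast, evaluating a policy, or selecting one member of the class, costs at least $n^{-1/2}+\rho\epsilon^2$ under any margin (Theorem 3).

**Related Work**

**Distributionally-robust policy learning.** Si et al. (2023) and Kallus et al. (2022) obtain root-$n$ regret under joint shifts, and Wang et al. (2025) do so under concept drift. Covariate shifts are studied by Jeong and Namkoong (2020), Mo et al. (2021) and Duchi et al. (2023). The last work proves nonparametric upper and lower bounds. Burgh and Melo (2026) give root-$n$ minimax rates for lower-tail welfare. For joint shifts and the zero-one loss, robust risk is a monotone function of ordinary risk (Hu et al., 2018; Aigner-Horev et al., 2026). This reduction fails for covariate shifts.

Our objective is that of Mandal (2026), but we use none of that paper's results. Theorem 3 shows that its product-rate regret bound cannot follow from nuisance rates alone. Its empirical criterion reweights noisy scores, so the population limit perturbs outcomes as well as covariates.

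**Randomization and fast rates.** Randomization can help under ambiguity (Delage et al., 2019). Mixing predictors to gain from curvature is the basis of optimal aggregation (Audibert, 2007), and the linear part of our score shift is analogous to Q-aggregation (Dai et al., 2012).

The closest statistical results concern abstention (Neu and Zhivotovskiy, 2020; Bousquet and Zhivotovskiy, 2021; Sawarni et al., 2025). There the learner earns a known constant bonus for hedging, which Sawarni et al. also interpret as protection against outcome shifts. Our bonus is unobserved and vanishes with the treatment effect. It must also pay for a bias that cannot be estimated.

**Black-box nuisance estimates.** Our lower bounds use the structure-agnostic model of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Hiding variation in a rich covariate goes back at least to Robins and Ritov (1997). Foster and Syrgkanis (2023) obtain fourth powers of nuisance errors under strong convexity. Our objective lacks strong convexity, and our fourth power comes from a symmetry of the advantage.

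## 2 Setting

We observe $2n$ independent copies of $O=(X,W,Y)$, with $X\sim P_0$ and binary treatment $W$. Write
$$m_w(x)=\mathbb E[Y(w)\mid X=x],\qquad \tau=m_1-m_0,\qquad e(x)=\mathbb P(W=1\mid X=x).$$

The class $\Pi$ consists of maps $\pi:\mathcal X\to\{-1,1\}$, where $1$ means treatment. It has VC dimension $1\le d\le n$ and satisfies the usual measurability conditions. A randomized policy $g:\mathcal X\to[-1,1]$ treats with probability $(1+g(x))/2$. Its robust advantage and regret are
$$A(g)=\inf_{Q:\,D_f(Q\|P_0)\le\rho}\mathbb E_{X\sim Q}[g(X)\tau(X)],\qquad R(g)=\sup_{\pi\in\Pi}A(\pi)-A(g).$$

For KL, $f(v)=v\log v$. For $\chi^2$, $f(v)=(v-1)^2/2$. In both cases $0<\rho\le\bar\rho$, where $\bar\rho\ge1$ is arbitrary. For CVaR at level $q$, $f$ is zero on $[0,1/q]$ and infinite elsewhere, and we set $\rho=0$. The level $q=1$ gives non-robust learning.

We are given estimates $\hat m_0,\hat m_1,\hat e$, fitted independently of the sample and treated as fixed. Put $\hat\tau=\hat m_1-\hat m_0$. The doubly robust score is
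$$\Gamma=\hat\tau(X)+\frac{W-\hat e(X)}{\hat e(X)(1-\hat e(X))}\bigl(Y-\hat m_W(X)\bigr).$$

Algorithm 1 follows $\hat\tau$ where its sign is certain. Elsewhere it averages the policies, using a shift $\nu$ that penalizes the current majority decision.

> **Algorithm 1: Exponential Weights with Shifted Scores**
>
> **Input:** the data, a tolerance $\epsilon$, a step size $\eta$, and a shift $\nu:[-1,1]\to\mathbb R$.
>
> 1. Split the data in half. Let $\Pi_0\subseteq\Pi$ contain one policy for each labeling of the first half induced by $\Pi$. Index the second half by $t=1,\dots,n$.
> 2. Let $\mathcal U=\{x:|\hat\tau(x)|\le\epsilon\}$.
> 3. For $t=1,\dots,n$, set $p_t(\pi)\propto\exp\bigl(\eta\sum_{i<t}\pi(X_i)y_i\bigr)$ on $\Pi_0$, and
> $$g_t=\sum_\pi p_t(\pi)\pi,\qquad y_t=\mathbf 1_{\mathcal U}(X_t)\bigl(\Gamma_t-\nu(g_t(X_t))\bigr).$$
> 4. Let $\bar g=\frac1n\sum_tg_t$. Return $\hat g=\bar g$ on $\mathcal U$ and $\hat g=\operatorname{sign}\hat\tau$ elsewhere.

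## 3 Analysis

**Assumption 1 (Bounded outcomes and overlap).** Treatment is unconfounded given $X$. Outcomes and $\hat m_w$ lie in $[-\frac12,\frac12]$. Both $e$ and $\hat e$ lie in $[\kappa,1-\kappa]$, where $0<\kappa\le\frac14$.

**Assumption 2 (Nuisance errors).** We have $\|\hat m_w-m_w\|_\infty\le\epsilon/2$ and $\|\hat e-e\|_\infty\le\epsilon_e$, where $\epsilon\in(0,1]$ and $\epsilon_e\in[0,1]$. Write $b=\epsilon\epsilon_e$.

Taking $\hat m_w=0$ and $\epsilon=1$ amounts to having no outcome model.

**Assumption 3 (Margin profile).** For all $t\ge0$, $P_0(|\tau|\le t)\le M(t)$. Here $M:[0,\infty)\to[0,1]$ is nondecreasing, with $M(\frac12)=1$.

Taking $M\equiv1$ imposes no margin condition.

Call $\pi$ *regular* if there is a probability density $w(\pi\tau)$ with respect to $P_0$, with divergence exactly $\rho$, of the following form.

- **KL:** $w(z)=w_0e^{-\beta z}$.
- **$\chi^2$:** $w(z)=w_0(1-\beta z)_+$, with cutoff $\bar z=1/\beta$.
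- **CVaR:** $w(z)=w_0=1/q$ below a cutoff $\bar z$, and $w(z)=0$ above it. Here we put $\beta=0$.

We require $w_0\le L$ and $0\le\beta\le L\sqrt\rho$, for a constant $L\ge1$. In the last two cases we also require $\bar z\ge\min\{2\epsilon,1\}$. Lemma 1 shows that this density is a worst case for $\pi$.

**Assumption 4 (Interior optimum).** Some maximizer $\pi^\star$ of $A$ over $\Pi$ is regular.

For a fixed KL radius, this says that the dual multiplier $1/\beta$ is bounded away from zero, as in Mandal (2026). The cutoff condition holds whenever $A(\pi^\star)\ge2\epsilon$, since $\bar z\ge A(\pi^\star)$. Throughout, $c,C>0$ denote constants that depend only on $\kappa,L,\bar\rho$ and $q$.

We now specify the algorithm's inputs. Let $a=\sqrt\rho/(2L)$. Let $K=\frac12L^2\rho\, e^{L\sqrt{\bar\rho}}$ for KL, and $K=0$ otherwise. For $\gamma,r\in(0,1]$, define
$$\nu_r(g)=\bar\gamma g+H\operatorname{sign}(g)\mathbf 1\{|g|\ge1-k\},\qquad \bar\gamma=\frac{2\gamma}{\kappa},\quad H=Kr^3,\quad k=\frac{2Kr}{a}.$$
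Here $\operatorname{sign}(0)=1$, and $k=0$ when $K=0$. We use $\nu=\nu_r$ with $r=\min\{2\epsilon,1\}$, and $\eta=\gamma/(10B^2)$ with $B=4/\kappa+K$.

To state the rate, put $G_c(0)=0$ and
$$G_c(\gamma)=\gamma\,M\bigl(c\min\{\epsilon,\rho^{-1/4}\gamma^{1/2}\}\bigr),$$
where the minimum is $\epsilon$ if $\rho=0$. Then define
$$\Psi_c(s)=\sup_{0<\gamma\le\epsilon}\min\Bigl\{\frac s\gamma,G_c(\gamma)\Bigr\}+G_c(b)+\mathbf 1_{\rm KL}\,\sqrt\rho\,\epsilon\,G_c(\rho\epsilon^3).$$
The three terms are the costs of sampling noise, score bias and undetected effect heterogeneity. Finally, let
$$\Lambda_n=\frac{d\log(en/d)+\log(2/\delta)}n.$$

**Theorem 1.** *Consider any of the three ambiguity sets.*

*(a) Under Assumptions 1–4, Algorithm 1 with a suitable $\gamma$ satisfies*
$$R(\hat g)\le C\,\Psi_C(\Lambda_n)$$
*with probability at least $1-\delta$. The choice of $\gamma$ depends only on the parameters above. With $\delta=1/n$, the bound also holds in expectation.*

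*(b) Suppose $L\ge L_0(\bar\rho,q)$. For all $n,d,\rho,\epsilon,\epsilon_e$ and $M$, there are nuisance estimates and a class of VC dimension $d$ such that every learner satisfies*
$$\sup_P\mathbb E\,R(\hat g)\ge c\,\Psi_c(d/n).$$
*The supremum is over laws satisfying Assumptions 1–4. The learner may return any randomized policy.*

With no margin condition, the minimax regret for KL is therefore
$$\widetilde\Theta\Bigl(\min\{\epsilon,\sqrt{d/n}\}+\epsilon\epsilon_e+\rho^{3/2}\epsilon^4\Bigr).$$

The upper bound holds under weaker conditions than stated. It uses unconfoundedness and Assumption 2 only through
$$|\hat\tau-\tau|\le\epsilon,\qquad |\mathbb E[\Gamma\mid X]-\tau|\le b/\kappa.\tag{1}$$
So $b$ may also represent bias from unmeasured confounding. If (1) fails on a set of probability $\zeta$, the bound grows by at most $C\zeta$.

In particular, for a fixed KL radius, the robust $L_2$ errors assumed by Mandal (2026) suffice up to logarithms. Suppose an error function has $L_2(Q)$ norm at most $\epsilon'$ for every $Q$ in the ball, and let $\theta=\min\{1,\rho/\log n\}$. The set $E$ where its magnitude exceeds $\epsilon'/\sqrt\theta$ has probability at most $1/n$. Otherwise $(1-\theta)P_0+\theta P_0(\cdot\mid E)$ would lie in the ball and violate the norm bound.

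**Proof sketch.** Duality bounds the regret by a difference of expected utilities. For KL the utility is
$$u(z)=z-\tfrac12\beta z^2+O(\beta^2|z|^3),\qquad \beta\asymp\sqrt\rho.$$
Every deterministic policy has $(\pi\tau)^2=\tau^2$. Thus hidden heterogeneity first affects their ranking through the cubic term.

Shrinking a decision to $|g|=1-k$ earns about $k\beta\tau^2$. On $\mathcal U$, this covers the cubic term once $k\asymp\beta\epsilon$. Shrinking also costs $k$ times the local average effect. It is needed only when that average is $O(\beta^2\epsilon^3)$, so the cost is $O(\beta^3\epsilon^4)$. The same quadratic gain pays for sampling noise wherever $|\tau|$ is not small, which gives the fast rates. Full proofs are in Appendices A and B.

## 4 Fast Rates with the Wide Margin Assumption

Both corollaries follow by substituting a margin profile into Theorem 1.

**Corollary 1.** *Fix the ambiguity set and let $M(t)=\min\{1,(t/t_0)^\alpha\}$, with $\alpha\ge0$ and $0<t_0\le\frac12$ fixed. If $\epsilon\ge\max\{\epsilon_e,(d/n)^{1/(4+\alpha)}\}$, the minimax regret has the following order, up to a logarithm.*

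| Ambiguity set | Minimax regret |
|---|---|
| KL | $(d/n)^{\frac{2+\alpha}{4+\alpha}}+b^{1+\alpha/2}+\epsilon^{4+3\alpha/2}$ |
| $\chi^2$ | $(d/n)^{\frac{2+\alpha}{4+\alpha}}+b^{1+\alpha/2}$ |
| CVaR, or none | $\sqrt{d\epsilon^\alpha/n}+b\epsilon^\alpha$ |

*These expressions are upper bounds for every $\epsilon$.*

For every $\alpha$, the conditions $\epsilon\le n^{-1/8}$ and $b\le n^{-1/2}$ make both KL nuisance terms negligible. The remaining exponent increases from $1/2$ to $1$ with $\alpha$. For CVaR, any improvement over root-$n$ must come from the outcome model.

**Corollary 2 (The window of learnable radii).** *Consider a KL ball with no outcome model, so that $\epsilon=1$. Suppose $|\tau|\ge h$, where $h\le c$.*

*(a) If $Cb^2/h^4\le\rho\le ch^4$ and $n\ge d/(\rho h^4)$, the minimax regret is $\widetilde\Theta\bigl(d/(n\sqrt\rho\,h^2)\bigr)$.*

*(b) If $\rho\ge Ch^4$, it is at least $c\rho^{3/2}$ for every $n$.*

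*(c) If $\rho\le cb^2/h^4$, it is at least $cb$ for every $n$.*

Inside the window, regret decays at rate $\widetilde O(1/n)$ even though both nuisance estimates may be inconsistent. Too little robustness leaves the learner exposed to score bias. Too much leaves it exposed to hidden heterogeneity.

## 5 Learning within the Policy Class

Algorithm 1 can override every member of $\Pi$. This may be unacceptable when $\Pi$ encodes legal or practical constraints. A *lottery over $\Pi$* is a convex combination of its members: each individual is assigned a rule drawn independently of their covariates.

**Theorem 2.** *Consider a KL ball under Assumptions 1–4. For every positive $\gamma\in[b,1]$, there is a learner that returns a lottery over $\Pi$ and, with probability at least $1-2\delta$, satisfies*
$$R(\hat g)\le C\Bigl[\frac{\Lambda_n}{\gamma}+\gamma M(C\rho^{-1/4}\gamma^{1/2})+\rho^{3/2}\epsilon^4M(C\rho^{1/4}\epsilon^{3/2})\Bigr].$$

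Choosing $\gamma=\max\{b,(d/n)^{2/(4+\alpha)}\}$ gives the KL rate in Corollary 1. The next theorem shows that both randomization and the advantage criterion are essential.

**Theorem 3.** *Consider a KL ball, $L\ge L_0$ and a known propensity.*

*(a) For every margin profile, there is a two-policy class for which every learner with output in $\Pi$ has worst-case expected regret at least $c(n^{-1/2}+\rho\epsilon^2)$. The same bound holds for the absolute error of every estimator of $A(\pi)$, for a fixed $\pi$ in this class.*

*(b) Replace the advantage by the robust gain over treating no one, $A((1+g)/2)$. With $M\equiv1$, every learner has worst-case expected regret at least $c\sqrt\rho\,\epsilon^2$.*

Thus, in the window of Corollary 2, one can match the best robust policy at rate $\widetilde O(1/n)$ although robust values have no uniformly consistent estimator.

## 6 Conclusion and Future Work

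We have characterized the regret of covariate-shift-robust policy learning without realizability. The nonlinearity of the objective makes evaluation harder. It also rewards hedging, and that reward can pay for sampling noise, score bias and most of the undetected heterogeneity. Two questions remain.

- **Adaptation.** Our tuning uses the margin profile and the nuisance error bounds. We do not know the cost of adapting to them.
- **More treatments.** The fourth-order bound uses $(\pi\tau)^2=\tau^2$, which is special to two actions.

**Limitations.** The benchmark is the best deterministic policy in $\Pi$. The bounds match up to a logarithm and constants, including constants inside $M$. The algorithms enumerate labelings and can take time exponential in $d$. We have not evaluated them empirically.

## References

- Aigner-Horev, E., Rosenberg, D., and Weiss, R. (2026). The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686.
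- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Balakrishnan, S., Kennedy, E., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Ben-David, S. and Urner, R. (2014). The sample complexity of agnostic learning under deterministic labels. *COLT*.
- Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- Burgh, J. and Melo, E. (2026). Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.
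- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*.
- Delage, E., Kuhn, D., and Wiesemann, W. (2019). "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science*.
- Duchi, J., Hashimoto, T., and Namkoong, H. (2023). Distributionally robust losses for latent covariate mixtures. *Operations Research*.
- Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics*.
- Hu, W., Niu, G., Sato, I., and Sugiyama, M. (2018). Does distributionally robust supervised learning give robust classifiers? *ICML*.
- Jeong, S. and Namkoong, H. (2020). Robust causal inference under covariate shift via worst-case subpopulation treatment effects. *COLT*.
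- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Kallus, N., Mao, X., Wang, K., and Zhou, Z. (2022). Doubly robust distributionally robust off-policy evaluation and learning. *ICML*.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
- Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.
- Mo, W., Qi, Z., and Liu, Y. (2021). Learning optimal distributionally robust individualized treatment rules. *JASA*.
- Neu, G. and Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. *COLT*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Sawarni, A., Jin, J., Whitehouse, J., and Syrgkanis, V. (2025). Policy learning with abstention. arXiv:2510.19672.
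- Si, N., Zhang, F., Zhou, Z., and Blanchet, J. (2023). Distributionally robust batch contextual bandits. *Management Science*.
- Wang, J., Ren, Z., Zhan, R., and Zhou, Z. (2025). Distributionally robust policy learning under concept drifts. arXiv:2412.14297.

# Appendix

## A Proof of Theorem 1(a)

For a regular policy, define
$$u(z)=\frac1{w_0}\int_0^zw(v)\,dv.$$
This function is concave, nondecreasing and $C$-Lipschitz on $[-1,1]$. The first lemma is a form of the duality of Ben-Tal et al. (2013).

**Lemma 1 (Comparison).** *If $\pi$ is regular, then for every randomized policy $g$,*
$$\mathbb E[w(\pi\tau)(\pi-g)\tau]\le A(\pi)-A(g)\le w_0\,\mathbb E[u(\pi\tau)-u(g\tau)].$$
*Moreover $\beta\ge2a$, and for KL, $\beta^2\ge2\rho$.*

*Proof.* In each case there are $\lambda>0$ and $z_0$ such that $w(z)$ minimizes $v(z-z_0)+\lambda f(v)$ over $v\ge0$. For KL, $\lambda=1/\beta$. For $\chi^2$, $\lambda=1/(w_0\beta)$. For CVaR, $z_0=\bar z$. The minimum value $F(z)$ is concave with supergradient $w(z)$, so $F=F(0)+w_0u$.

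Every feasible density $v(X)$ satisfies
$$\mathbb E[vg\tau]\ge\mathbb EF(g\tau)+z_0-\lambda\rho.$$
Equality holds for $g=\pi$ and $v=w(Z)$, where $Z=\pi\tau$. Hence $w(Z)$ is a worst case for $\pi$, and the upper bound follows. Using $w(Z)$ as a feasible density for $g$ gives the lower bound.

For KL, let $\operatorname{Var}_x$ denote variance under the density proportional to $e^{-xZ}$. Differentiating the divergence in $x$ gives
$$\rho=\int_0^\beta x\operatorname{Var}_x(Z)\,dx\le\beta^2/2.\tag{2}$$
For $\chi^2$, $2\rho=\operatorname{Var}w(Z)\le w_0^2\beta^2\le L^2\beta^2$. For CVaR, $\beta=a=0$. ∎

For the rest of this appendix, $u$ is the utility of $\pi^\star$. The next proof uses the standard second-order analysis of exponential weights (see Cesa-Bianchi et al., 2007).

**Lemma 2 (Aggregation).** *Fix $\mathcal U\subseteq\mathcal X$, $B\ge1$ and $\gamma\in(0,1]$. Run Algorithm 1 with $\eta=\gamma/(10B^2)$ and any gains $y_t=y(O_t,g_t(X_t))$, where $|y|\le B$ and $y=0$ off $\mathcal U$. The function $y$ may depend on the first half of the data. Put $\bar y(x,g)=\mathbb E[y(O,g)\mid X=x]$. Suppose that for all $x\in\mathcal U$, $s\in\{-1,1\}$ and $g\in[-1,1]$,*
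$$u(s\tau(x))-u(g\tau(x))\le(s-g)\bar y(x,g)-\gamma|s-g|+\Delta(x).\tag{3}$$
*Then, with probability at least $1-\delta$,*
$$\mathbb E_X\bigl[\mathbf 1_{\mathcal U}\bigl(u(\pi^\star\tau)-u(\bar g\tau)\bigr)\bigr]\le CB^2\Lambda_n/\gamma+\mathbb E_X[\mathbf 1_{\mathcal U}\Delta].$$

*Proof.* Sauer's lemma gives $|\Pi_0|\le(en/d)^d$. With probability at least $1-\delta/2$, every policy that agrees with $\pi^\star$ on the first half differs from it on $P_0$-mass at most $C\Lambda_n$ (Blumer et al., 1989). Condition on the first half, and let $\pi_0\in\Pi_0$ represent $\pi^\star$. Replacing $\pi^\star$ by $\pi_0$ costs at most $C\Lambda_n$.

Let $v_t=\mathbf 1_{\mathcal U}(X_t)|\pi_0(X_t)-g_t(X_t)|$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and $1-g^2\le2|s-g|$ for $s=\pm1$. These give
$$\sum_\pi p_t(\pi)e^{\eta(\pi-g_t)(X_t)y_t}\le e^{2\eta^2B^2v_t}.$$
The product of the left sides telescopes. Keeping only the term for $\pi_0$, we get
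$$\sum_t\zeta_t\le\frac{\log|\Pi_0|}\eta,\qquad\text{where }\ \zeta_t=(\pi_0-g_t)(X_t)y_t-2\eta B^2v_t.$$

Since $|\zeta_t|\le2Bv_t$ and $v_t\le2$, we also have
$$\mathbb E_{t-1}e^{-\eta\zeta_t}\le\exp\bigl(-\eta\,\mathbb E_{t-1}\zeta_t+8\eta^2B^2\,\mathbb E_{t-1}v_t\bigr).$$
Apply Markov's inequality to the resulting supermartingale, and recall that $10\eta B^2=\gamma$. With probability at least $1-\delta/2$,
$$\sum_t\mathbb E_{t-1}\bigl[(\pi_0-g_t)(X_t)y_t-\gamma v_t\bigr]\le\frac{\log(2|\Pi_0|/\delta)}\eta.$$
Now apply (3) with $s=\pi_0(x)$ and $g=g_t(x)$. Average over $t$ and use the concavity of $u$. ∎

**Lemma 3 (Hedging).** *Let $r=\min\{2\epsilon,1\}$; for KL, any $r\in(0,1]$ is allowed. For $|\tau|\le r$, $s\in\{-1,1\}$ and $g\in[-1,1]$,*
$$u(s\tau)-u(g\tau)\le(s-g)(\tau-\nu_r(g))-\bar\gamma|s-g|+\Delta_r(\tau),$$
*where*
$$\Delta_r(\tau)=\bar\gamma\,\mathbf 1\{a\tau^2<2\bar\gamma\}+2kH\,\mathbf 1\{a\tau^2<4H\}.$$

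*Proof.* Regularity gives $|u'(z)-1+\beta z|\le Kz^2$ for $|z|<r$. First take $s=1$. Since $\beta\ge2a$,
$$u(\tau)-u(g\tau)=\int_g^1\tau u'(x\tau)\,dx\le(1-g)\bigl[\tau-a(1+g)\tau^2+K|\tau|^3\bigr].$$
Write $\psi(g)=\operatorname{sign}(g)\mathbf 1\{|g|\ge1-k\}$. Subtracting $(1-g)(\tau-\nu_r(g)-\bar\gamma)$ from the right side leaves
$$(1-g^2)\bigl(\bar\gamma-\tfrac a2\tau^2\bigr)+(1-g)T,\qquad T=K|\tau|^3+H\psi(g)-\tfrac a2(1+g)\tau^2.$$
The first summand is at most the first term of $\Delta_r$. For the second there are three cases.

- If $\psi(g)=-1$, then $T\le0$, because $K|\tau|^3\le H$.
- If $\psi(g)=0$, then $1+g>k$. Again $T\le0$, because $K|\tau|^3\le\frac a2k\tau^2$.
- If $\psi(g)=1$, then $g\ge0$ and $1-g\le k$. Hence $(1-g)T\le k(2H-\frac a2\tau^2)_+$, which is at most the second term of $\Delta_r$.

For $s=-1$, replace $(\tau,g)$ by $(-\tau,-g)$. The same three cases apply to the function $-\psi(-g)$. ∎

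*Proof of Theorem 1(a).* Assumptions 1 and 2 imply (1), because
$$\mathbb E[\Gamma\mid X]-\tau=(e-\hat e)\Bigl(\frac{m_1-\hat m_1}{\hat e}+\frac{m_0-\hat m_0}{1-\hat e}\Bigr).$$
Off $\mathcal U$ we have $\hat g\tau=|\tau|$, so $u(\pi^\star\tau)\le u(\hat g\tau)$. On $\mathcal U$ we have $|\tau|\le r$.

Let $\gamma\ge b$, so that $\bar\gamma-b/\kappa\ge\gamma$. Then (1) and Lemma 3 give (3) with $\Delta=\Delta_r(\tau)$. For KL, $kH\le C\rho^{3/2}\epsilon^4$ and $H/a\le C\sqrt\rho\,\epsilon^3$. Lemmas 1 and 2 and the margin condition therefore give
$$R(\hat g)\le C\bigl[\Lambda_n/\gamma+G_C(\gamma)+\mathbf 1_{\rm KL}\sqrt\rho\,\epsilon\,G_C(\rho\epsilon^3)\bigr].\tag{4}$$
If (1) fails on a set of mass $\zeta$, each pointwise comparison holds there with an additive constant. This costs $C\zeta$.

It remains to choose $\gamma$. Let $S$ be the supremum in $\Psi_C(\Lambda_n)$. Lemma 1 also gives the deterministic bound
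$$R(\hat g)\le C\epsilon M(2\epsilon)\le CG_C(\epsilon).$$
If $G_C(\epsilon)\le\Lambda_n/\epsilon$, then $S\ge G_C(\epsilon)$ and we are done.

Otherwise, let $\gamma_1$ be the first of $\epsilon/2,\epsilon/4,\dots$ with $G_C(\gamma_1)\le\Lambda_n/\gamma_1$. Evaluating the supremum at $2\gamma_1$ shows that $\Lambda_n/\gamma_1\le2S$. Now apply (4) with $\gamma=\max\{\gamma_1,b\}$. In this case $S\ge\Lambda_n\ge1/n$, so $\delta=1/n$ also gives the bound in expectation. ∎

## B Proof of Theorem 1(b)

### B.1 A common construction

Let $I$ be a cell label. There are two *anchor* cells and $d$ *contested* cells. The contested cells have total mass $\omega\le p$ and satisfy $|\tau|\le\frac34$. One anchor has mass $p$ and $\tau=\frac12$. The other has the remaining mass and $\tau=1$.

The policy $\pi_\sigma$, for $\sigma\in\{-1,1\}^d$, treats both anchors and equals $\sigma_j$ on contested cell $j$. These policies form a class of VC dimension $d$.

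Outcomes take the values $\pm\frac12$. Unless stated otherwise, $e=\frac12$ and $m_w=(2w-1)\tau/2$. We set $\hat e=\frac12$. The estimate $\hat m_w$ is exact on the anchors and zero elsewhere.

**Lemma 4 (Regularity).** *For a sufficiently small $p=p(\bar\rho,q)\le\frac14$, there is $L_0(\bar\rho,q)$ such that every $\pi_\sigma$ is regular, with $\beta\le L_0\sqrt\rho$ and $1/L_0\le w_0\le L_0$.*

*Proof.* The variable $Z=\pi_\sigma\tau$ is at most $\frac34$ on an event $E$ of probability between $p$ and $2p$. It equals $1$ off $E$. Thus $\operatorname{Var}Z\ge p/32$.

For KL, tilting by $\beta_1=4\log(1/p)$ gives $E$ probability at least $\frac12$. The divergence is then at least $\frac12\log\frac1{2p}-\log2$, which exceeds $\bar\rho$ for small $p$. So some $\beta\le\beta_1$ has divergence $\rho$, and $e^{-\beta_1}\le w_0\le e^{\beta_1}$. Since $\operatorname{Var}_xZ\ge e^{-2\beta_1}p/32$ for $x\le\beta_1$, the identity in (2) gives $\beta\le L_0\sqrt\rho$.

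For $\chi^2$, consider the density $(1-\beta Z)/(1-\beta\mathbb EZ)$ with $\beta\in[0,1]$. At $\beta=1$ it is supported on $E$, so its divergence is at least $\frac1{4p}-\frac12>\bar\rho$. Hence some $\beta<1$ has divergence $\rho$, and its cutoff exceeds $1$. Since $0\le\mathbb EZ\le1-p/4$, we have $1\le w_0\le4/p$. Finally, $2\rho=w_0^2\beta^2\operatorname{Var}Z$ bounds $\beta$.

For CVaR, take $2p\le q$ and $\bar z=1$. ∎

**Hiding variation.** Let $X=(I,J,X')$ have independent components, with $J$ uniform on $\{1,\dots,N\}$ and $X'$ uniform on $[0,1)$. For $\Theta\in[0,1)^N$, put $U=(X'+\Theta_J)\bmod1$. For every $\Theta$, the variable $U$ is uniform and independent of $I$.

From $U$ we generate independent fair signs $U_1,U_2$. We also generate $U_3$, which equals $1$ with probability $\frac23$ and $-2$ otherwise. Our instances specify $m_w$ and $e$ as functions of $(I,U)$. Therefore the assumptions, the values $A(\pi_\sigma)$ and the functions $w$ do not depend on $\Theta$.

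Now draw $\Theta$ uniformly, and consider the sample together with an independent test point. With probability $1-O(n^2/N)$, their values of $J$ are distinct. Their values of $U$ are then independent uniforms, independent of all the covariates. As $N\to\infty$, expectations of bounded functions converge, uniformly over learners, to those of an *ideal experiment* in which $U$ is unobserved and independent of $X$.

We compute in the ideal experiment and take $N$ large. Some fixed $\Theta$ is at least as hard as the average.

Let $Z=\pi_\sigma\tau$. The anchors contribute nonnegatively to the lower bound in Lemma 1. Up to the vanishing error just described, it follows that
$$\mathbb E[A(\pi_\sigma)-A(\hat g)]\ge\sum_{j=1}^d\mathbb P(I=j)\;\mathbb E[1-\sigma_j\hat g(X)\mid I=j]\;\mathbb E[w(Z)Z\mid I=j].\tag{5}$$
On contested cells with $\beta|Z|\le1$, we also have
$$w(Z)Z\ge w_0(Z-2\beta Z^2).\tag{6}$$

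It suffices to bound each term of $\Psi_c$ separately. Below, $c_0$ is a sufficiently small constant depending on $L_0$ and $\bar\rho$.

### B.2 Sampling noise and score bias

Fix $\gamma\in(0,\epsilon]$, and set
$$t=c_0^2\min\{\epsilon,\rho^{-1/4}\gamma^{1/2}\},\qquad\mu=c_0^3\gamma.$$
For small $c_0$, we have $\mu\le t/2$, $4\beta t^2\le\mu/2$ and $2\beta t\le1$.

Give each contested cell mass $\omega/d$, where $\omega\le pM(t/2)$. For $0\le\theta\le c_0^3\epsilon$, set on cell $j$
$$\tau=\sigma_j\mu+tU_1,\qquad m_w=(2w-1)\tau/2-\sigma_j\theta U_2,\qquad e=\tfrac12+\tfrac14\epsilon_eU_2.$$
Here $t/2\le|\tau|\le\epsilon/4$, so Assumptions 1–4 hold. By (6), $\mathbb E[w(Z)Z\mid I=j]\ge w_0\mu/2$. Thus (5) gives
$$\mathbb ER(\hat g)\ge\frac{c\gamma\omega}d\sum_j\mathbb E[1-\sigma_j\hat g(X)\mid I=j].\tag{7}$$

In the ideal experiment, treatment is a fair coin and
$$\mathbb E[Y\mid W=w,I=j]=(2w-1)\sigma_j(\mu-\theta\epsilon_e)/2.$$
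These means determine the law of the binary outcomes.

For the first term of $\Psi_c$, take $\theta=0$ and $\omega=p\min\{M(t/2),d/(n\gamma^2)\}$. Two sample laws that differ in one $\sigma_j$ have KL divergence at most $8n\omega\mu^2/d\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Averaged over uniform $\sigma$, each summand in (7) is therefore at least $\frac12$. The regret is at least
$$c\min\{\gamma M(t/2),\,d/(n\gamma)\}.$$
Now optimize over $\gamma$.

For the second term, suppose $b>0$. Take $\gamma=b$, $\theta=c_0^3\epsilon$ and $\omega=pM(t/2)$. Then $\mu=\theta\epsilon_e$, so the observed law does not depend on $\sigma$. Averaging (7) gives regret at least $cbM(t/2)$.

### B.3 The fourth-order term

Consider KL, and set
$$\epsilon_0=c_0\epsilon,\qquad\mu=\rho\epsilon_0^3/6,\qquad t=c_0\rho^{1/4}\epsilon_0^{3/2}.$$
For small $c_0$, we have $\mu\le t/2\le\epsilon_0$, $4\beta t^2\le\mu/2$ and $3\beta\epsilon_0\le1$.

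Put all the contested mass $\omega=pM(t/2)$ on cell 1, and let $\pi_\pm$ equal $\pm1$ there. On this cell we compare two instances:
$$\text{instance 1: }\ \tau=\mu+tU_1,\qquad\qquad\text{instance 2: }\ \tau=\mu+\epsilon_0U_3.$$
Both have $t/2\le|\tau|\le\epsilon/4$ there, so both satisfy the assumptions. They have the same observed law in the ideal experiment. Hence the amount of hedging,
$$\chi=\mathbb E[1-\hat g(X)\mid I=1],$$
is the same in both.

In instance 1, hedging is costly. By (5) and (6), the expected regret is at least $c\omega\mu\chi$.

In instance 2, not treating is better than treating. With $x=\beta\epsilon_0$,
$$\mathbb E\sinh(xU_3)=-\tfrac23\sinh x\,(\cosh x-1)\le-x^3/3.$$
The function $\sinh$ is 2-Lipschitz on $[-1,1]$, and $\beta^2\ge2\rho$. Therefore
$$\mathbb E[u(\tau)-u(-\tau)\mid I=1]=\frac2\beta\,\mathbb E[\sinh(\beta\tau)\mid I=1]\le4\mu-\tfrac23\beta^2\epsilon_0^3\le-4\mu.$$
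Lemma 1, applied to $\pi_+$, gives $A(\pi_-)-A(\pi_+)\ge4w_0\omega\mu$. Since $\mathbb E[\tau^2\mid I=1]\le3\epsilon_0^2$, equations (5) and (6) give
$$\mathbb E[A(\pi_+)-A(\hat g)]\ge-6w_0\omega\chi\beta\epsilon_0^2.$$
So the expected regret in instance 2 is at least $w_0\omega(4\mu-6\chi\beta\epsilon_0^2)$.

If $\chi\le\sqrt\rho\,\epsilon_0/(18L_0)$, this is at least $2w_0\omega\mu$. Otherwise the regret in instance 1 is at least $c\omega\mu\sqrt\rho\,\epsilon$. In either case, one instance has regret at least
$$c\rho^{3/2}\epsilon^4M(c\rho^{1/4}\epsilon^{3/2}).$$
This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

We apply Lemma 2 with $\mathcal U=\mathcal X$ and return the lottery $\bar g$. It suffices to construct bounded gains that satisfy (3) with a small $\Delta$.

**Step 1. Small effects.** Let $r(x)=\min\{1,|\hat\tau(x)|+\epsilon\}$ and $r_0=a/(16K)$. Note that $r_0\asymp\rho^{-1/2}$ and $|\tau|\le r\le|\tau|+2\epsilon$.

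Where $r(x)\le r_0$, use the gain $\Gamma-\nu_{r(x)}(g)$. As in Appendix A, (3) holds with $\Delta=\Delta_{r(x)}(\tau(x))$. If $a\tau^2<4Kr^3$ at such a point, then $|\tau|<r/2$, and hence $r<4\epsilon$. Thus
$$\Delta\le C\gamma\,\mathbf 1\{|\tau|\le C\rho^{-1/4}\gamma^{1/2}\}+C\rho^{3/2}\epsilon^4\,\mathbf 1\{|\tau|\le C\rho^{1/4}\epsilon^{3/2}\}.$$

If $r_0\ge1$, this proves the theorem. Otherwise $\rho\ge c$. We may then assume that $\epsilon$, $\gamma$ and $\Lambda_n$ are below any fixed small constant. If one is not, the claimed bound exceeds $2$ for large $C$.

**Step 2. Large effects.** Suppose the first half of the data gives an estimate $\hat\beta$ for which $|\hat\beta-\beta|$ is below a small constant. Where $r(x)>r_0$, we have $|\tau|\ge r_0/2$. For $s=\pm1$, define
$$S_s(g;\tau,\beta)=\int_0^1\tau e^{-\beta\tau(g+\theta(s-g))}\,d\theta,\qquad\bar S=\tfrac12(S_1+S_{-1}).$$
Then $u(s\tau)-u(g\tau)=(s-g)S_s$. Also $S_{-1}-S_1\ge\beta\tau^2e^{-\beta}\ge4c_1$ for a constant $c_1>0$. Hence
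$$u(s\tau)-u(g\tau)\le(s-g)\bar S(g;\tau,\beta)-2c_1|s-g|.$$

Use the gain $\bar S(g;\hat\tau(x),\hat\beta)$. The function $\bar S$ is $C$-Lipschitz in $(\tau,\beta)$, so this substitution changes it by at most $c_1$. Since $\gamma\le c_1$, (3) holds with $\Delta=0$.

**Step 3. Finding the tilt or a better lottery.** Let $\mathcal B=[\sqrt{2\rho},L\sqrt\rho]$ and $A^\star=A(\pi^\star)$. For $\beta'\in\mathcal B$, define
$$V_{\beta'}(g)=-\frac{\rho+\log\mathbb Ee^{-\beta'g\tau}}{\beta'}.$$
By the variational formula for KL, $V_{\beta'}(g)\le A(g)$. Equality holds at $(\beta,\pi^\star)$.

Define $\hat V$ by substituting $\hat\tau$ and the empirical law of the first half. With probability at least $1-\delta$,
$$|\hat V-V|\le\xi:=C(\epsilon+\sqrt{\Lambda_n})$$
uniformly over $\mathcal B$ and over lotteries of two policies. To see this, discretize $\beta'$ and the mixing weight at mesh $1/n$. Then apply symmetrization, Sauer's lemma and the bounded differences inequality.

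Let $(\hat\beta,\hat\pi)$ maximize $\hat V$ over $\mathcal B\times\Pi$, with value $\hat v$. Then $|\hat v-A^\star|\le\xi$. If some two-policy lottery has $\hat V_{\beta'}\ge\hat v+2\xi$ for some $\beta'\in\mathcal B$, return that lottery. Its regret is nonpositive.

Otherwise, all these lotteries have $V_{\beta'}\le A^\star+4\xi$. We show that $|\hat\beta-\beta|\le C\sqrt\xi$ in this case, so that Step 2 applies.

**Step 4. Accuracy of the tilt.** Put $Z=\pi^\star\tau$, $Z'=\hat\pi\tau$ and $V'=V_{\hat\beta}(\hat\pi)\in[A^\star-2\xi,A^\star]$. Define
$$\ell=\rho+\beta(A^\star-Z),\qquad\ell'=\rho+\hat\beta(V'-Z').$$
Both $e^\ell$ and $e^{\ell'}$ are probability densities. Let $\bar\beta=(\beta+\hat\beta)/2$ and $g=(\beta\pi^\star+\hat\beta\hat\pi)/(2\bar\beta)$. Then
$$\mathbb Ee^{(\ell+\ell')/2}=\exp\Bigl(\frac{\beta A^\star+\hat\beta V'}2-\bar\beta V_{\bar\beta}(g)\Bigr)\ge e^{-6\bar\beta\xi}.$$
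So $\mathbb E(e^{\ell/2}-e^{\ell'/2})^2\le C\xi$. Because $\ell$ and $\ell'$ are bounded,
$$\bigl\|\beta(A^\star-Z)-\hat\beta(A^\star-Z')\bigr\|_{L_2(P_0)}\le C\sqrt\xi.$$

Consider the event $E=\{|Z|\ge|A^\star|\}$. Where $Z'=Z$, the function inside the norm has magnitude $|\beta-\hat\beta||Z-A^\star|$. Where $Z'=-Z$ on $E$, its magnitude is at least $\beta|Z-A^\star|$, because $A^\star-Z$ and $A^\star+Z$ have opposite signs. Since $|\beta-\hat\beta|\le L\beta$, we obtain
$$|\beta-\hat\beta|\;\mathbb E\bigl[|Z-A^\star|\mathbf 1_E\bigr]\le C\sqrt\xi.$$

It remains to bound this expectation below. Under $dQ=e^\ell dP_0$, the variable $Z-A^\star$ has mean zero and $\mathbb E_Qe^{\beta(Z-A^\star)}=e^\rho$. Since $\rho\ge c$, this forces $\mathbb E_Q|Z-A^\star|\ge c$. The event $E$ contains either $\{Z\ge A^\star\}$ or $\{Z\le A^\star\}$, so it carries at least half of that expectation. Finally $e^\ell\le C$, so the expectation under $P_0$ is also at least $c$. ∎

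## D Proof of Theorem 3

**Part (a).** Use the construction of Appendix B.1 with two contested cells, labeled $\pm$, each of mass $p/2$. On them set $\hat\tau=\pm z$ with $z=\frac58$, and $\hat m_w=(2w-1)\hat\tau/2$. The policy $\pi_\sigma$, for $\sigma=\pm1$, equals $\sigma$ on both cells. All instances below have $|\tau|\ge\frac12$, so they satisfy every margin profile. Lemma 4 applies unchanged.

In instance $\sigma$, let $\tau=\hat\tau+(\epsilon/8)U_1$ on cell $\sigma$, and $\tau=\hat\tau$ on the other cell. Lemma 1, applied to $\pi_{-\sigma}$, gives
$$A(\pi_\sigma)-A(\pi_{-\sigma})\ge\frac{w_0p}\beta\sinh(\beta z)\bigl(\cosh(\beta\epsilon/8)-1\bigr)\ge c\rho\epsilon^2.$$
The two instances have the same observed law in the ideal experiment.

For a second pair, let $\tau=\hat\tau$. In instance $\sigma$, give cell $\pm\sigma$ the mass $p(1\pm\iota)/2$, where $\iota=1/(2\sqrt n)$. Lemma 1 gives
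$$A(\pi_\sigma)-A(\pi_{-\sigma})\ge w_0p\iota\bigl(u(z)-u(-z)\bigr)\ge cn^{-1/2}.$$
The sample laws have KL divergence at most $8np\iota^2\le\frac12$.

In each pair, changing the instance swaps the values of the two policies, and the sample laws are within total variation $\frac12$. Le Cam's two-point argument now gives both claims.

**Part (b).** Use one contested cell of mass $p$, with $\epsilon_0=c_0\epsilon$ and $\mu=\sqrt\rho\,\epsilon_0^2/6$. Compare the instances $\tau=\mu$ and $\tau=\mu+\epsilon_0U_1$. They have the same observed law in the ideal experiment, and hence the same $\chi=\mathbb E[1-\hat g\mid I=1]$. The proof of Lemma 4 also applies to $(1+\pi_\pm)/2$.

Apply (5) and (6) to $\pi_+$ and $(1+\hat g)/2$. In the first instance, the regret is at least $c\mu\chi$. In the second,
$$\mathbb E[u(\tau)\mid I=1]\le\mu-\frac{\log\cosh(\beta\epsilon_0)}\beta\le\mu-\frac{\beta\epsilon_0^2}3\le-\mu.$$
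By Lemma 1, not treating the cell beats treating it by at least $w_0p\mu$. The regret in this instance is therefore at least $w_0p(\mu-3\chi\beta\epsilon_0^2)$.

If $\chi\le1/(36L_0)$, the second instance has regret at least $c\mu$. Otherwise the first does. ∎
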